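# A Sharp Threshold for Predicting Classification Performance from Local Separability Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kirchberger's theorem decides from subsets of $d+2$ points whether a labeled dataset in $d$ dimensions can be classified by a hyperplane without error. We determine how large the subsets must be for their separability rates to determine the accuracy of the best hyperplane to within $\epsilon$. The answer is $\frac{d}{2\sqrt{\epsilon}}\left(\ln\frac1\epsilon+O(1)\right)$, uniformly in $d$. Previously known bounds require order $(d/\epsilon)\ln(1/\epsilon)$. Above the threshold, an explicit estimator recovers the accuracy. Below it, there are datasets with identical separability counts whose accuracies differ by $\epsilon$. The same threshold holds for classification with a margin and for intersections of convex sets, where it is a sharp higher-order fractional Helly theorem. We also determine, up to a constant in the exponent, how many independent random tests are needed. Finally, we prove that polynomially many adaptive tests cannot approximate the minimum number of errors within a factor $o(d/\log^2 d)$, although a factor $d+2$ is attainable.**

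***Index Terms*—Combinatorial geometry, Kirchberger theorem, fractional Helly theorem, Tukey depth, Gale duality, Chebyshev polynomials**

## I. Introduction

*How much do small pieces of a dataset tell us about the best classifier for the whole?* Consider a list of $n$ labeled points $(X_i,y_i)\in E^d\times\{\pm1\}$, where $E^d$ is Euclidean space and repetitions are allowed. Call $S\subseteq[n]$ *separable* if some $(\mathbf w,b)$ satisfies $y_i(\mathbf w\cdot X_i+b)>0$ for all $i\in S$. The accuracy of the best linear classifier is

$$\beta=\frac1n\max\{|S| : S\text{ is separable}\}.$$

Whether $\beta=1$ is a local question, by a classical result [2].

**Theorem 1.1. *(Kirchberger)*** *A dataset in $E^d$ is separable if and only if all its subsets of at most $d+2$ points are separable.*

Lee, Shabbir and Abbas [1] proposed using local tests to measure $\beta$ when the data are not separable. Let the *separability rate* $\alpha_j$ be the probability that $j$ indices, drawn independently and uniformly, form a separable set. For given $n$, the rates $\alpha_1,\dots,\alpha_k$ carry the same information as the numbers of separable subsets of sizes $1,\dots,k$. In [1], the fractional Helly theorem [3], [4] is used to bound $\beta$ from below by $1-(1-\alpha)^{1/(d+2)}$, where $\alpha$ is the proportion of separable $(d+2)$-subsets. This proportion is then estimated by sampling.

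The quantities $1-\beta$ and $1-\alpha_{d+2}$ are the Tukey depth and the simplicial depth of the origin among the vectors $y_i(X_i,1)$. In general position, the asymptotically best lower bound on $\beta$ from this one rate therefore comes from an inequality of Wagner [5], shown to be tight in [6]. But one such rate does not determine $\beta$, so larger subsets are needed.

VC theory shows that optimizing over a sample of $O(d/\epsilon^2)$ points estimates $\beta$ to within $\epsilon$. For separability rates, the bounds of Hayakawa, Lyons and Oberhauser [7] give

$$\beta^k\le\alpha_k\le\binom{k}{d+1}\beta^{k-d-1}.$$

Hence $\alpha_k^{1/k}$ is within $\epsilon$ of $\beta$ once $k$ has order $(d/\epsilon)\ln(1/\epsilon)$. This is the best earlier guarantee that we know. Order $d/\epsilon$ is also the total number of samples needed to distinguish $\beta=1$ from $\beta<1-\epsilon$ [8]. We show that the subsets being tested can be much smaller.

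### A. Our Results

Throughout, $d\ge1$, $0<\epsilon\le e^{-3}$ and $L=\ln(1/\epsilon)$. Let $k_d(\epsilon)$ be the least $k$ such that any two datasets in $E^d$ with the same rates $\alpha_1,\dots,\alpha_k$ have accuracies differing by less than $\epsilon$.

**Theorem 1.2. *(Sharp Locality Threshold)***

$$\frac{d}{2\sqrt\epsilon}\,(L-3)\;\le\;k_d(\epsilon)\;\le\;\frac{d}{2\sqrt\epsilon}\,(L+13).$$

*The lower bound is witnessed by arbitrarily large pairs of datasets of equal size in general position.*

Thus, as $k/d\to\infty$, the worst-case uncertainty in $\beta$ left by tests of size at most $k$ is

$$(1+o(1))\left(\frac dk\ln\frac kd\right)^2.$$

Taking $\epsilon=1/n$ with $n\ge21$ shows that the counts of separable subsets of size at most $\frac d2\sqrt n\,(\ln n+13)$ determine the minimum number of errors *exactly*.

The threshold is not special to hyperplanes. For a finite family of convex sets, define $\alpha_j$ and $\beta$ with "intersecting" in place of "separable". The fractional Helly theorem concerns what the $(d+1)$-tuples imply about $\beta$. The next result concerns all tuples up to a given size.

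**Theorem 1.3. *(SVM and Higher-Order Fractional Helly)*** *Both inequalities of Theorem 1.2 hold for separability in $E^d$ with any fixed margin $w_0>0$, and for finite families of convex sets in $E^d$.*

We then count tests. In the sampling scheme of [1], extended to arbitrary subset sizes, an *independent test* names a size $j$ and learns only whether $j$ fresh random points are separable.

**Theorem 1.4. *(Independent Tests)*** *For $\epsilon$ below an absolute constant, the number of independent tests necessary and sufficient to estimate $\beta$ to within $\epsilon$, with probability $2/3$, is $\exp\big(\Theta(dL/\sqrt\epsilon)\big)$.*

An *adaptive test* may ask whether any chosen subset is separable. Write $\mathrm{err}=(1-\beta)n$. Repeatedly deleting minimal nonseparable subsets approximates $\mathrm{err}$ within a factor $d+2$, by Theorem 1.1, and uses $O(n^2)$ tests (compare [9]). This factor is nearly optimal.

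**Theorem 1.5. *(Adaptive Tests)*** *Suppose a randomized algorithm accesses a dataset only through at most $Q\ge1$ adaptive tests. Suppose that, on every dataset of at most $(d+1)^2$ points in $E^d$, its output lies in $[\mathrm{err},\lambda\cdot\mathrm{err}]$ with probability at least $2/3$. Then*

$$\lambda\ge\frac{d+1}{256\ln^2(7Q)}.$$

Unlike computational hardness results such as [10], this bound is unconditional and allows unlimited computation. The unconditional bounds of [11] concern sidedness queries and exact or finely additive optimization.

Several ingredients come from earlier work. Wagner and Welzl [12] expressed the probability that a random convex hull contains a point as a moment, for absolutely continuous distributions. Lemma 1 is a version of Wegner's collapsibility argument [13] and of basis counting in geometric optimization [14]. Chebyshev polynomials give related square-root savings in approximate inclusion–exclusion [15] and in the Lanczos method [16]. The correspondence with polytopes in Section II-B is classical; see [17], [19]. Our contribution is the threshold, the constructions that match it, and the bounds on the number of tests.

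Section II reviews the background. Section III proves Theorems 1.2 and 1.3, Section IV proves Theorems 1.4 and 1.5, and Section V concludes.

## II. From Datasets to Cones and Polytopes

### A. Point-Halfspace Duality

**Definition 2.1. *(Cone Family)*** *A cone family of order $d$ is a list of convex cones $C_1,\dots,C_n\subset E^{d+1}$, where each $C_i$ lies in some open halfspace $\{x:\langle v_i,x\rangle>0\}$. Its rates $\alpha_j$ and its value $\beta$ are defined by its intersecting subfamilies.*

All three settings of Section I give cone families of order $d$:

1) For linear separability, take $C_i=\{(\mathbf w,b):y_i(\mathbf w\cdot X_i+b)>0\}$.
2) For margin $w_0$, add the convex condition $y_i(\mathbf w\cdot X_i+b)\ge w_0\|\mathbf w\|$.
3) For convex sets $K_i\subset E^d$, take $C_i=\{s(x,1):s>0,\ x\in K_i\}$.

Conversely, every system $\langle v_i,x\rangle>0$ with nonzero $v_i\in E^{d+1}$ comes from a dataset in $E^d$. Choose coordinates in which every $v_i$ has a nonzero last entry, and rescale $v_i$ by a positive number to the form $y_i(X_i,1)$. A set $S$ is then nonseparable exactly when $0\in\operatorname{conv}\{v_i:i\in S\}$.

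### B. Gale Duality and Face Numbers

The facts in this subsection can be found in [19, Chs. 6 and 8]. Let $\mathcal P$ be a simplicial $N$-polytope with $n=N+d+2$ vertices. A *face* will mean the vertex set of a proper, possibly empty, face. Define

$$h(z)=\sum_{i=0}^N h_iz^i=\sum_{F\text{ a face}}(z-1)^{N-|F|}.$$

The Dehn–Sommerville relations state that $h_i=h_{N-i}$. Put $h_i=0$ outside $[0,N]$, and $g_i=h_i-h_{i-1}$.

Perturb the vertices into general position and take their Gale transform $v_1,\dots,v_n\in E^{d+1}$. Then $0\in\operatorname{conv}\{v_i:i\in S\}$ exactly when $[n]\setminus S$ is a face. We obtain a dataset in general position in $E^d$ for which

$$h(z)=\sum_{S\text{ nonseparable}}(z-1)^{|S|-d-2}. \tag{1}$$

Its minimum number of errors is the size of a smallest non-face. For $r\le N/2$, the standard criterion for neighborliness therefore reads

$$\mathrm{err}>r\iff g_i=\binom{i+d}{d}\ \text{ for all }0\le i\le r. \tag{2}$$

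An *M-sequence* counts, by degree, the members of a nonempty family of monomials closed under taking divisors. By Macaulay's characterization, an M-sequence with at least two terms remains an M-sequence if we append a nonnegative integer no larger than its last term.

**Theorem 2.1. *(Billera–Lee [18])*** *Every M-sequence $g_0,\dots,g_{\lfloor N/2\rfloor}$ arises from a simplicial $N$-polytope, which has $N+1+g_1$ vertices.*

### C. Chebyshev Polynomials

The Chebyshev polynomial $T_K$ satisfies $|T_K|\le1$ on $[-1,1]$, and

$$T_K(1+2x)=\cosh\big(2K\operatorname{arsinh}\sqrt x\big)\le e^{2K\sqrt x}\qquad(x\ge0). \tag{3}$$

Let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials for the nodes $\cos(\pi r/K)$. For $|y|>1$, the values $\ell_r(y)$ alternate in sign, as do the values of $T_K$ at the nodes. Hence

$$\sum_r|\ell_r(y)|=|T_K(y)|. \tag{4}$$

## III. Tight Bounds on the Size of Local Tests

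We first express the rates as moments of a positive measure whose support ends at $\beta$. A Chebyshev polynomial locates this endpoint. We then construct pairs of datasets showing that no estimator does better.

### A. Separability Rates as Moments

The *nerve* of a family of sets consists of the index sets of its intersecting subfamilies, including $\emptyset$. Write $[\sigma,\tau]=\{S:\sigma\subseteq S\subseteq\tau\}$.

**Lemma 1.** *Let $\tau_0$ be a largest member of the nerve of a finite family of convex sets in $E^d$. The nerve can be partitioned into intervals $[\sigma,\tau]$ with $|\sigma|\le d$, one of which is $[\emptyset,\tau_0]$.*

*Proof.* Discard empty sets and choose a witness point for each member of the nerve. Replacing each set by the convex hull of the witnesses it contains preserves the nerve. Let $o$ be the witness for $\tau_0$.

Describe each resulting polytope by its own list of inequalities $\langle a_r,x\rangle\le b_r$. By Farkas' lemma, sufficiently small increases of the $b_r$ preserve the nerve. If $I$ indexes linearly independent normals, let $x_I$ be the projection of $o$ onto the flat where the inequalities in $I$ are tight. In particular, $x_\emptyset=o$. The point $x_I$ is an affine function of $(b_r)_{r\in I}$ alone. So generic increases ensure, for every such $I$, that no inequality outside $I$ is tight at $x_I$.

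For $S$ in the nerve, let $x(S)$ be the point nearest to $o$ in the corresponding intersection. By the optimality condition and Carathéodory's theorem for cones, $o-x(S)$ is a positive combination of linearly independent normals $a_r$, $r\in I$. These inequalities are tight at $x(S)$ and belong to polytopes in $S$. Thus $x(S)=x_I$, and $I$ consists of *all* inequalities tight at $x(S)$.

For a point $x$ arising in this way, let $\sigma_x$ index the polytopes owning a tight inequality, and let $\tau_x$ index those containing $x$. Then $|\sigma_x|\le d$. We have shown that $x(S)=x$ implies $S\in[\sigma_x,\tau_x]$. The converse holds because the optimality condition is sufficient. These intervals therefore partition the nerve. For $x=o$, the interval is $[\emptyset,\tau_0]$. ∎

**Lemma 2.** *For every cone family of order $d$, there is a nonnegative measure $\nu$ on $[0,\beta]$ such that*

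$$\alpha_{d+1+j}=\binom{d+j}{d}\int x^j\,d\nu(x)\qquad(j\ge0), \tag{5}$$

$$\nu([\beta-\delta,\beta])\ge\beta\delta^d\qquad(0\le\delta\le\beta). \tag{6}$$

*Proof.* Condition on the first sampled index being $i$. If $C_i$ is empty, the contribution is zero. Otherwise, $S\cup\{i\}$ is intersecting exactly when $S$ belongs to the nerve of the sets

$$C_l\cap C_i\cap\{x:\langle v_i,x\rangle=1\},\qquad l\in[n].$$

These are convex sets in a $d$-dimensional flat, so Lemma 1 applies.

Take an interval $[\sigma,\tau]$ of the partition. Put $s=|\sigma|$, $u=|\tau|/n$ and $\phi(x)=x^{d+j}$. By inclusion–exclusion, the remaining $d+j$ indices form a set in this interval with probability

$$\sum_{l=0}^s(-1)^l\binom sl\phi\Big(u-\frac ln\Big)=\int_{[0,1/n]^s}\phi^{(s)}(u-t_1-\dots-t_s)\,dt.$$

The argument of $\phi^{(s)}$ lies in $[0,\beta]$. We have $\phi^{(d)}(y)=\binom{d+j}{d}d!\,y^j$. For $s<d$, Taylor's formula gives

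$$\phi^{(s)}(y)=\binom{d+j}{d}\frac{d!}{(d-s-1)!}\int_0^y(y-x)^{d-s-1}x^j\,dx.$$

So each interval contributes $\binom{d+j}d$ times the $j$th moment of a nonnegative measure on $[0,\beta]$ that does not depend on $j$. Summing over intervals and averaging over $i$ proves (5).

If $i$ is one of the $\beta n$ members of a fixed largest intersecting subfamily, then $|\tau_0|=\beta n$. The interval $[\emptyset,\tau_0]$ then contributes the density $d(\beta-x)^{d-1}$, which has mass $\delta^d$ on $[\beta-\delta,\beta]$. This proves (6). ∎

### B. An Optimal Estimator

Set

$$\epsilon'=\Big(1-\frac1L\Big)\epsilon,\qquad\gamma=\sqrt{\frac{\epsilon'}{1+\epsilon'}},\qquad J=\Big\lceil\frac{d(L+1)}2\Big\rceil,\qquad K=\Big\lceil\frac{J+1}{\gamma}\Big\rceil.$$

For $0<\theta\le1$, write $T_K(2x/\theta-1)=\sum_l t_l(\theta)x^l$, and define

$$Z(\theta)=\binom{d+J}{d}\sum_{l=0}^K t_l(\theta)\,\frac{\alpha_{d+1+J+l}}{\binom{d+J+l}{d}}. \tag{7}$$

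**Lemma 3.** *The statistic $Z(\theta)$ uses only rates $\alpha_j$ with $j\le\frac{d}{2\sqrt\epsilon}(L+13)$. For every cone family of order $d$,*

$$\beta\le\theta\ \Longrightarrow\ Z(\theta)\le1,\qquad\qquad\beta\ge\theta+\epsilon\ \Longrightarrow\ Z(\theta)>4.$$

*Proof.* We have $J+1\le d(L+5)/2$ and $1/\gamma\le1+(1+1/L)/\sqrt\epsilon$. Since $L\ge3$, the largest index in (7) satisfies

$$d+1+J+K\le d(L+7)+\frac{d}{2\sqrt\epsilon}(L+8)\le\frac{d}{2\sqrt\epsilon}(L+13).$$

The last step uses $2e^{-L/2}(L+7)\le20e^{-3/2}<5$.

By (5),

$$Z(\theta)=\binom{d+J}d\int x^J\,T_K(2x/\theta-1)\,d\nu(x).$$

The contribution of $[0,\theta]$ has absolute value at most $\alpha_{d+1+J}\le1$. This gives the first implication.

Now suppose that $\beta\ge\theta+\epsilon$. The integrand is positive beyond $\theta$. By (6), the interval $[\beta-\epsilon/L,\beta]$ has mass at least $\theta(\epsilon/L)^d$, and on it $x\ge\theta+\epsilon'$.

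The function $y\mapsto\operatorname{arsinh}(e^y)$ is convex. At $e^y=\sqrt{\epsilon'}$, its derivative is $\gamma$ and its value is $\operatorname{artanh}\gamma\ge\gamma$. Therefore

$$\operatorname{arsinh}\sqrt{\epsilon'/\theta}\ge\gamma\Big(1+\frac12\ln\frac1\theta\Big).$$

By (3) and $K\gamma\ge J+1$, the integrand on our interval is at least $\theta^J\cdot\frac12e^{2J+2}\theta^{-J-1}$. Finally, $\binom{d+J}d\ge(L/2)^d$ and $e^{2J}\ge(e/\epsilon)^d$. Hence

$$Z(\theta)\ge-1+\frac{e^2}2\Big(\frac L2\cdot\frac e\epsilon\cdot\frac\epsilon L\Big)^d\ge-1+\frac{e^3}4>4.\qquad∎$$

A dataset always has $\beta\ge1/2$, because a classifier can predict the majority label. Thus

$$\hat\beta=\sup\Big(\{\tfrac12\}\cup\{\theta\in[\tfrac12,1]:Z(\theta)>\tfrac52\}\Big) \tag{8}$$

satisfies $\beta-\epsilon\le\hat\beta\le\beta$. This remains true if each value of $Z$ is perturbed by at most $1$.

### C. Datasets with Identical Local Statistics

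Raising the accuracy by $\epsilon$ forces a thin tail of the kind seen in (6). The next lemma reproduces the low moments of such a tail by integer weights placed elsewhere. In this subsection $d,\epsilon,t$ are fixed and $n\to\infty$.

**Lemma 4.** *Let $1/L\le t\le1/3$, and put*

$$\kappa=\left\lfloor\frac{d(L-2)}2\sqrt{\frac{1-2t}{\epsilon}}\right\rfloor\ge1.$$

*Let $a=\lceil\epsilon n\rceil$, and let $H=(1-2t)n+O(1)$ be an integer. For large $n$, there are integers $c_0,\dots,c_H$ with $\sum_i|c_i|\le0.9\,(tn)^d/d!$ such that every polynomial $P$ of degree at most $\kappa$ satisfies*

$$\sum_{i=0}^Hc_iP(i)=\sum_{l=1}^a\binom{a-l+d-1}{d-1}P(-l). \tag{9}$$

*Proof.* We first find real weights. Interpolate each $P(-l)$ at the integers nearest to $\frac H2(1-\cos(\pi r/\kappa))$, $0\le r\le\kappa$. After rescaling, these nodes converge to those in (4). So the interpolation coefficients have absolute sum $T_\kappa(1+2l/H)+o(1)$, uniformly for $l\le a$. We obtain a real solution of (9), supported on $\kappa+1$ integers, with absolute sum at most $(I+o(1))n^d$, where

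$$I=\int_0^\epsilon\frac{u^{d-1}}{(d-1)!}\,T_\kappa\Big(1+\frac{2(\epsilon-u)}{1-2t}\Big)\,du.$$

Put $A=d(L-2)$. By (3), the Chebyshev factor is at most $e^{A\sqrt{1-u/\epsilon}}\le e^{A-Au/(2\epsilon)}$. Since $1/(L-2)\le3t$,

$$I\le e^A\Big(\frac{2\epsilon}A\Big)^d=\Big(\frac{2e^{-2}}{d(L-2)}\Big)^d\le\Big(\frac{6e^{-2}t}{d}\Big)^d\le0.82\,\frac{t^d}{d!}.$$

Next, round these $\kappa+1$ weights to integers. Let $\mathcal R(P)$ be the right side of (9) minus the left side, and write $B_j(x)=\binom xj$. For $j\le\kappa$, the number $\mathcal R(B_j)$ is an integer. It is $O(n^j)$, since it comes from boundedly many rounding errors at points of $[0,H]$.

We cancel these integers in the order $j=0,1,\dots,\kappa$. Suppose $\mathcal R$ vanishes on degrees below $j$. Expand $|\mathcal R(B_j)|$ in base $\lfloor H/\kappa\rfloor$. This writes it as a sum of $O(1)$ products $m_1\cdots m_j$ of integers $0\le m_i\le H/\kappa$.

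With $\Delta_mP(x)=P(x+m)-P(x)$, consider the functional

$$P\longmapsto(\Delta_{m_1}\cdots\Delta_{m_j}P)(0).$$

It has integer weights on $[0,H]$ with absolute sum at most $2^j$. It vanishes on degrees below $j$, equals $m_1\cdots m_j$ on $B_j$, and is $O(n^i)$ on each $B_i$. Adding or subtracting $O(1)$ such functionals therefore cancels $\mathcal R(B_j)$ and preserves the stated properties of $\mathcal R$.

After step $\kappa$, equation (9) holds exactly, and the absolute sum of the weights has grown by only $O(1)$. ∎

**Lemma 5.** *Let $t$ and $\kappa$ be as in Lemma 4. For all large $n$ with $n-d$ odd, there are two $n$-point datasets in general position in $E^d$ with the same rates $\alpha_1,\dots,\alpha_{\kappa+d}$, whose accuracies satisfy*

$$\beta+\epsilon\le\beta'=1-t+\epsilon+o(1).$$

*Proof.* Write $N=n-d-2=2M-1$, and put

$$s=\lceil tn\rceil,\qquad r=s-a,\qquad H=2M+1-2s.$$

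Since $\epsilon<t\le1/3$, we have $2\le r<s<M$ for large $n$. Fold the weights of Lemma 4 by setting

$$u_i=c_{i-s}+c_{2M+1-i-s}\qquad(s\le i\le M).$$

If $\deg P\le\kappa$ and $P(x)=P(2M+1-x)$, then (9), applied to $P(x+s)$, gives

$$\sum_{i=s}^Mu_iP(i)=\sum_{i=r}^{s-1}\binom{i-r+d-1}{d-1}P(i). \tag{10}$$

*Two M-sequences.* For $0\le i<s$, define

$$g_i=\binom{i+d}d,\qquad g_i'=\binom{i+d}d-\binom{i-r+d}d,$$

where the subtracted term is zero for $i<r$. The first sequence counts all monomials in $d+1$ variables. The second counts those not divisible by $x_1^r$. For $s\le i<M$, continue them by

$$g_i=g_{i-1}-u_i^+,\qquad g_i'=g_{i-1}'-u_i^-,$$

where $u^\pm=\max(\pm u,0)$.

Taking $P=1$ in (10) gives $\sum_iu_i=g_{s-1}-g_{s-1}'$. Consequently

$$g_{s-1}-\sum_{i=s}^Mu_i^+=g'_{s-1}-\sum_{i=s}^Mu_i^-. \tag{11}$$

This common value is nonnegative, since $g_{s-1}\ge(tn)^d/d!\ge\sum_i|c_i|$. Both continuations are thus nonnegative and nonincreasing, so both sequences are M-sequences.

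As $g_1=g_1'=d+1$, Theorem 2.1 gives two simplicial $N$-polytopes with $n$ vertices, and hence two datasets. By (2), they have $\mathrm{err}\ge s$ and $\mathrm{err}'=r$. This proves the claim about their accuracies.

*Equal rates.* Define $p_i=g_{i-1}-g_i$ for all integers $i$, using the full $h$-vector of the first polytope. Define $p_i'$ likewise. Then

$$\sum_ip_iz^i=-(1-z)^2h(z),\qquad p_i=p_{2M+1-i},$$

and the same holds for $p'$. For $i\le M$, the construction gives

$$p_i-p_i'=\begin{cases}0,&i<r,\\[2pt]-\binom{i-r+d-1}{d-1},&r\le i<s,\\[2pt]u_i,&s\le i\le M.\end{cases}$$

The case $i=M$ uses (11) and $g_M=g_M'=0$, which follows from $h_M=h_{M-1}$.

For any $P$ of degree at most $\kappa$, apply (10) to $P(x)+P(2M+1-x)$. The result is $\sum_{i\in\mathbb Z}(p_i-p_i')P(i)=0$. Hence $(z-1)^{\kappa+1}$ divides $(1-z)^2(h(z)-h'(z))$, where $h'$ is the $h$-polynomial of the second polytope. So $(z-1)^{\kappa-1}$ divides $h-h'$. By (1), the datasets have equally many nonseparable $j$-subsets for every $j\le\kappa+d$. ∎

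**Theorem 1.2. *(Sharp Locality Threshold)*** *We have $\frac{d}{2\sqrt\epsilon}(L-3)\le k_d(\epsilon)\le\frac{d}{2\sqrt\epsilon}(L+13)$, with the lower bound witnessed in general position.*

*Proof.* If two datasets have $\beta'\ge\beta+\epsilon$, then by Lemma 3 their values of $Z$ at $\theta=\beta$ differ. This proves the upper bound.

For the lower bound, use Lemma 5 with $t=1/L$. Bernoulli's inequality gives $(L-2)\sqrt{1-2/L}=L(1-2/L)^{3/2}\ge L-3$. Thus $k_d(\epsilon)>\kappa+d\ge\frac d{2\sqrt\epsilon}(L-3)$. ∎

### D. Margins, Convex Sets and Non-linear Classification

**Theorem 1.3. *(SVM and Higher-Order Fractional Helly)*** *Both inequalities also hold for separability with margin $w_0$, and for convex sets in $E^d$.*

*Proof.* The upper bounds follow from Lemma 3 as before, since both settings give cone families of order $d$. (The case $\beta=0$ is recognized by $\alpha_1=0$.) For the margin lower bound, dilate the datasets of Lemma 5 until every separable subset is separable with margin $w_0$.

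For convex sets, apply Lemma 4 with $t=1/L$, $s=\lceil2tn\rceil$ and $H=n-s$. Each of our two families consists of $s$ hyperplanes and $H$ nested halfspaces.

In the first family, the hyperplanes are generic. In the second, $a+d$ of them are generic hyperplanes through the origin. The others have equations $x_1=1+\eta\lambda_i(x_2,\dots,x_d)$, with generic affine functions $\lambda_i$ and small generic $\eta>0$. Every vertex of this arrangement other than the origin lies on exactly $d$ hyperplanes and has $x_1$ close to $1$. Call vertices lying on exactly $d$ hyperplanes *simple*. The two arrangements have $\binom sd$ and $\binom sd-\binom{a+d}d$ simple vertices.

The halfspaces are sublevel sets of a generic linear function close to $x_1$. In the second family they all contain the origin. Let $v_i$ and $v_i'$ count the simple vertices missed by exactly $i$ halfspaces. By choosing the levels, we can prescribe these counts arbitrarily, subject to their totals. Choose them so that

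$$v_0-v_0'=c_0+\binom{a+d-1}{d-1},\qquad v_i-v_i'=c_i\quad(1\le i\le H).$$

This is possible because the right sides sum to $\binom{a+d}d$ and, for large $n$, have absolute sum at most $\binom sd$.

In both families, every subfamily with fewer than $d$ hyperplanes intersects. The other intersecting subfamilies of size $d+j$ number, respectively,

$$\sum_iv_i\binom{H-i}j\qquad\text{and}\qquad\sum_iv_i'\binom{H-i}j+\sum_{l=0}^a\binom{a-l+d-1}{d-1}\binom{H+l}j.$$

The last sum counts those meeting at the origin: order the $a+d$ hyperplanes through it, and let $l$ be the number that come after the $d$th chosen one.

By (9) with $P(x)=\binom{H-x}j$, the two counts agree for $j\le\kappa$. Yet the largest intersecting subfamily has size at most $H+d$ in the first family, and size $H+d+a$ in the second. ∎

The upper bound also covers any classifier that is linear in a feature map, with $d$ replaced by the number of features. For hyperspheres, the map $x\mapsto(x,\|x\|^2)$ gives $d+1$.

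Bounded VC-dimension alone does not give the square-root saving. On $m$ points, the complements of singletons form a class of VC-dimension one. If all $m$ points are labeled positive, then $\beta=1-1/m$, although $\alpha_j=1$ for every $j<m$.

## IV. The Number of Local Tests

Section III assumes that the rates are known exactly. We now bound the cost of sampling them, and then consider tests on freely chosen subsets.

### A. Independent Tests

**Theorem 1.4. *(Independent Tests)*** *For small $\epsilon$, estimating $\beta$ to within $\epsilon$ takes $\exp\big(\Theta(dL/\sqrt\epsilon)\big)$ independent tests.*

*Proof.* The coefficients $t_l(\theta)$ in (7) alternate in sign. So, for $\theta\ge1/2$,

$$\sum_l|t_l(\theta)|=T_K(1+2/\theta)\le10^K.$$

If every rate in (7) is known to within $10^{-K}$, then every value $Z(\theta)$ used in (8) is known to within $1$, and (8) succeeds. By Hoeffding's inequality, $e^{O(K)}$ tests achieve this with probability $2/3$.

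For the lower bound, take the datasets of Lemma 5 with $t=1/3$. Both have accuracy at most $3/4$, and their rates agree up to size $\kappa+d$. For a larger size $d+1+l$, where $l\ge\kappa$, equation (5) bounds either rate by

$$\binom{d+l}d\Big(\frac34\Big)^l\le8^d\Big(\frac67\Big)^\kappa.$$

Here we used $\binom{d+l}d(1/8)^d(7/8)^l\le1$.

Couple the runs of an algorithm on the two datasets. However the sizes are chosen, $Q$ tests produce a differing answer with probability at most $Q\,8^d(6/7)^\kappa$. An estimator with error at most $\epsilon/3$ must make this probability at least $1/3$. Hence $Q\ge\frac13 8^{-d}(7/6)^\kappa$. Replacing $\epsilon$ by $3\epsilon$ proves the claim for small $\epsilon$. ∎

### B. Adaptive Tests

We hide a small set of points inside a cyclic system of inequalities. The hidden part replaces $e^{-2x}$ by $(1-x)/(1+x)$. These functions agree to second order at $0$, which conceals the change. Only the second vanishes at $1$, which makes the hidden points worth deleting.

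**Theorem 1.5. *(Adaptive Tests)*** *An algorithm using $Q$ adaptive tests has approximation factor $\lambda\ge(d+1)/(256\ln^2(7Q))$.*

*Proof.* Put

$$D=d+1,\qquad q=\big\lceil\sqrt{\ln(7Q)}\,\big\rceil\ge2,\qquad m=q^3,\qquad R=\Big\lfloor\frac D{8q}\Big\rfloor.$$

It suffices to prove $\lambda\ge D/(16q^4)$. This is trivial if $R<m$, so assume $R\ge m$. Let $\rho=e^{2/m}$.

*The datasets.* By Section II-A, we may describe a dataset as a system of strict homogeneous inequalities in $D$ variables. Each system has $D$ groups. A group consists of one *light* inequality and $R$ copies of a *heavy* one, so $n=D(R+1)\le D^2$.

The system $\mathcal X_0$ has variables $z_1,\dots,z_D$, with $z_0=\rho^{R-1/2}z_D$. Its $i$th group is the link

$$\text{light: } z_i>z_{i-1},\qquad\text{heavy: } z_i>z_{i-1}/\rho.$$

For an $m$-set $W\subset[D]$, define $\mathcal X_W$ as follows. The groups outside $W$ form links $1,\dots,D-m$ of the same kind. The groups in $W$ jointly form a last link from $z=z_{D-m}$ to a new variable $z'$, and $z_0=\rho^{R-1/2}z'$. This link uses variables $u_i$, $i\in W$, with $\sum_iu_i=0$, and group $i\in W$ is

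$$\text{light: } u_i+z'>z,\qquad\text{heavy: } u_i+2z'>0.$$

Again there are $D$ free variables.

*The answer to a test.* If $S$ misses a whole group, then one link imposes no condition, and $S$ is separable. Otherwise, let $I_1$ be the set of groups in which $S$ has no light inequality. Let $I_2\supseteq I_1$ be the set of groups in which it has a heavy one.

Strict lower bounds on the $u_i$ can be met with $\sum_iu_i=0$ exactly when the bounds have negative sum. Eliminating the $u_i$ therefore turns the last link into

$$z'>\frac{m-j}{m+j}\,z\qquad\text{for all integers } j \text{ with }|I_1\cap W|\le j\le|I_2\cap W|.$$

Every link now requires one variable to exceed certain nonnegative multiples of the preceding one. Compose these monotone lower bounds around the cycle. A solution with $z_0>0$ exists exactly when the product of the largest multipliers, including $\rho^{R-1/2}$, is below $1$. A solution with $z_0<0$ exists exactly when the product of the smallest multipliers exceeds $1$. There is no solution with $z_0=0$. Thus

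$$S\text{ is separable}\iff G(I_1)<1\ \text{ or }\ G(I_2)>1, \tag{12}$$

where $G$ is, for the two systems,

$$G_0(I)=\rho^{R-1/2-|I|},\qquad G_W(I)=\rho^{R-1/2-|I\setminus W|}\,\frac{m-|I\cap W|}{m+|I\cap W|}.$$

A separable subset of $\mathcal X_0$ must omit either $R$ light inequalities or all heavy copies in some group. Hence $\mathrm{err}(\mathcal X_0)\ge R$. Since $G_W(W)=0$, deleting the light inequalities in $W$ shows that $\mathrm{err}(\mathcal X_W)\le m$.

*Indistinguishability.* Let $j=|I\cap W|$. Then $G_W(I)=G_0(I)\rho^{-\xi}$, where $\xi=m\operatorname{artanh}(j/m)-j\in[0,\infty]$. If $j\le q^2$, then

$$\xi\le\frac{j^3}{3m^2(1-j^2/m^2)}\le\frac49<\frac12.$$

So $G_W(I)$ and $G_0(I)$ lie strictly on the same side of $1$, unless $|I|<R$ and $|I\cap W|>q^2$. For fixed $I$ and uniformly random $W$, this exception has probability at most

$$\binom R{q^2}\Big(\frac mD\Big)^{q^2}\le\Big(\frac{eRq}D\Big)^{q^2}\le\Big(\frac e8\Big)^{q^2}<e^{-q^2}\le\frac1{7Q}.$$

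Fix the algorithm's random choices and run it on $\mathcal X_0$. Its tests determine at most $2Q$ sets $I_1,I_2$, independently of $W$. By (12), the run on $\mathcal X_W$ differs with probability at most $2/7$.

If $\lambda m<R$, however, correctness forces the two outputs to differ with probability at least $1/3$. Therefore $\lambda\ge R/m\ge D/(16q^4)$. ∎

## V. Conclusion

Local separability rates determine the optimal linear accuracy to within $\epsilon$ once the subset size reaches $\frac d{2\sqrt\epsilon}(\ln\frac1\epsilon+O(1))$, and not before. Margins and general convex sets have the same threshold. Reaching this accuracy by independent sampling takes exponentially many tests, and polynomially many adaptive tests cannot substantially improve on Kirchberger's factor $d+2$ for the number of errors.

Two questions remain open. The datasets in Theorem 1.5 have error rate $O(1/d)$, so that theorem does not decide whether polynomially many adaptive tests can estimate $\beta$ to a fixed additive accuracy. It is also unknown whether recording the full separability pattern of each $k$-subset, instead of one bit, lowers the threshold.

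## References

[1] C. Lee, M. Shabbir, and W. Abbas, "Quantifying classification performance using combinatorial geometry and local data analysis."

[2] P. Kirchberger, "Über Tchebychefsche Annäherungsmethoden," *Mathematische Annalen*, vol. 57, pp. 509–540, 1903.

[3] M. Katchalski and A. Liu, "A problem of geometry in $\mathbb R^n$," *Proceedings of the American Mathematical Society*, vol. 75, pp. 284–288, 1979.

[4] G. Kalai, "Intersection patterns of convex sets," *Israel Journal of Mathematics*, vol. 48, pp. 161–174, 1984.

[5] U. Wagner, "On $k$-sets and applications," Ph.D. dissertation, ETH Zürich, 2003.

[6] B. Bukh, J. Matoušek, and G. Nivasch, "Stabbing simplices by points and flats," *Discrete & Computational Geometry*, vol. 43, pp. 321–338, 2010.

[7] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probability Theory and Related Fields*, vol. 185, pp. 705–746, 2023.

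[8] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio, "Distribution-free halfspace testing with samples," arXiv:2608.11346, 2026.

[9] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoretical Computer Science*, vol. 209, pp. 237–260, 1998.

[10] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise," *SIAM Journal on Computing*, vol. 39, pp. 742–765, 2009.

[11] A. Munteanu, S. Omlor, and J. M. Phillips, "Hardness of high-dimensional linear classification," arXiv:2603.19061, 2026.

[12] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete & Computational Geometry*, vol. 26, pp. 205–219, 2001.

[13] G. Wegner, "$d$-collapsing and nerves of families of convex sets," *Archiv der Mathematik*, vol. 26, pp. 317–321, 1975.

[14] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, pp. 569–590, 2001.

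[15] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, pp. 349–365, 1990.

[16] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM Journal on Matrix Analysis and Applications*, vol. 13, pp. 1094–1122, 1992.

[17] E. Welzl, "Entering and leaving $j$-facets," *Discrete & Computational Geometry*, vol. 25, pp. 351–364, 2001.

[18] L. J. Billera and C. W. Lee, "A proof of the sufficiency of McMullen's conditions for $f$-vectors of simplicial convex polytopes," *Journal of Combinatorial Theory, Series A*, vol. 31, pp. 237–255, 1981.

[19] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.
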